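# The Price of Storage Heterogeneity in Online Uncoded Caching with Resource Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a central server assisted by $m$ caches of unequal sizes, each serving one request per batch. We allow arbitrary request sequences and compare online uncoded policies with the best uncoded policy that knows the future. The online policy gets $\lambda>1$ times as many caches, each $c$ times as large, where $c$ exceeds a constant. Up to a small additive rate per time-slot, the optimal competitive ratio has order $1+\Psi/c$, where $\Psi$ is an explicit function of the storage profile. The upper and lower bounds evaluate $\Psi$ at parameters on either side of $\lambda$, and the lower bound assumes a large catalog and logarithmic storage in each cache. For unrestricted batches of size $\Theta(m)$, $\Psi$ has order $\log m$ for equal caches and $\min\{h,\log m\}\log m$ for the worst profile with $h$ cache sizes. Against static placements, the ratio is constant for every profile and every popularity distribution.

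## I. Introduction

Content delivery networks place caches close to users in order to relieve the link to a central server. A cache is limited both in what it can store and in how many users it can serve. In the model of [1], [2], requests arrive in batches and are matched to distinct caches. The server sends each missing file once, however many users need it.

Reddy, Moharir and Karamchandani [1] asked how such a system is affected when its caches have different sizes. They studied static placements under a known Zipf popularity, and found that skewed popularity tolerates more heterogeneity than flat popularity. In practice, popularity is unknown and keeps changing, so filling the caches itself uses the server link. For one cache, Sleator and Tarjan [3] dispensed with any demand model: with twice the storage, an online policy is within a constant factor of the offline optimum. This paper gives the corresponding theorem for a cluster with an arbitrary storage profile.

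The idea behind the result is as follows. A few large caches offer much storage but little service capacity, and many small caches offer the reverse. A cluster therefore behaves like a memory hierarchy. A policy that knows the future can send a file once and put the right number of copies at every level. An online policy must either guess, which costs storage, or fetch the file again, which costs rate. Our index $\Psi$ counts the guesses.

The closest work on arbitrary demand is by Vaze and Moharir [4]. They charge separately for each fetch into a cache, and show that the competitive ratio is unbounded without extra resources. Adaptive replication under stochastic demand is studied in [5], [6], and random static replication in [7]. Caches that update themselves from the server's broadcast appear in online coded caching [8], where users are tied to caches. In [9], heterogeneity means that each request names the slots that may serve it.

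### A. Contributions

All results concern uncoded policies and request sequences that are fixed in advance.

1. For every storage profile, we give an online policy with ratio $O(1+\Psi/c)$ and an arbitrarily small additive rate. It uses a factor $\lambda>1$ more caches and a sufficiently large factor $c$ more storage per cache. For logarithmic $c$, a variant has no additive term (Theorem 1).
2. We prove a lower bound $\Omega(1+\Psi/c)$ for large catalogs and caches of at least logarithmic size, with a slightly different parameter in $\Psi$ (Theorem 2). The bounds match for equal caches, for power-law profiles, and in the worst case over any given number of cache sizes (Corollary 1).
3. With the same extra resources and additive rate, our policy is within a constant factor of every static placement, without knowing the popularities (Corollary 2).

## II. Setting

The server stores $n$ files of unit size. Files may be split into bits, but neither storage nor transmission is coded.

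### A. Storage Model

A *cluster* is a non-increasing sequence of positive integer cache sizes. A *cell* is one unit of storage. The *reference cluster* is $k=(k_1,\dots,k_m)$, and we write
$$G(j)=\sum_{i\ge j}k_i,\qquad M=G(1).$$
The online policy runs on a cluster $K$, whose tail sums are written $K_{\ge j}$ and $K_{>j}$.

For $\lambda>1$ and a positive integer $c$, the *enlargement* $K(\lambda,c)$ replaces reference cache $j$ by $\lceil\lambda j\rceil-\lceil\lambda(j-1)\rceil$ caches of size $ck_j$. It has $\lceil\lambda m\rceil$ caches.

### B. Request Model

In each time-slot $t\ge1$, a batch of at most $\widetilde m\le m$ requests arrives. File $i$ is requested $a_t(i)\le b$ times, where $1\le b\le\widetilde m$. Thus $b=1$ means distinct requests, and $b=\widetilde m$ is no restriction. We write $a_t(U)=\sum_{i\in U}a_t(i)$. The sequence is arbitrary, but does not depend on the random choices of the policy.

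### C. Service Model

After seeing a batch, a policy matches users to caches, with at most one user per cache, and the server sends a set of bits. Each user must obtain every bit of its file from its cache or from this message. Each cache may then delete any bits and keep any bits of the message, subject to its size.

Caches start empty. Time-slot $0$ has no requests and can be used for placement. A policy is *static* if it writes to the caches only in time-slot $0$. These are the policies of [1], [2].

### D. Goal

Let $R_T$ be the amount sent by the online policy up to time-slot $T$. A *benchmark* is any policy on the reference cluster, and it may know the whole sequence. Let $R_T^*$ be the amount it sends, and let $P_T^*\le R_T^*$ be the part of this that it writes into at least one cache.

An online policy is *$(\chi,\eta)$-competitive* if, for some constant $A$,
$$\mathbb E[R_T]\le\chi R_T^*+\eta T+A$$
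for every $T$, every sequence and every benchmark.

## III. Main Results and Discussion

Proofs are in Section IV. For $\mu>1$, define
$$\Gamma_\mu(j)=G\big(\lceil\min\{j,\widetilde m\}/\mu\rceil\big),\qquad \varphi(j)=1+\lfloor\log_2\min\{j,b\}\rfloor,$$
$$H_\mu=\sum_{j=1}^m\frac{k_j}{\Gamma_\mu(j)},\qquad \Psi_\mu=\sum_{j=1}^m\frac{k_j\,\varphi(j)}{\Gamma_\mu(j)}.$$
Informally, $H_\mu$ counts the levels of the hierarchy. The index $\Psi_\mu$ weights each level by the number of scales at which a file can be replicated there.

### A. Upper and Lower Bounds

**Theorem 1.** *Fix $1<\mu<\lambda$. There is a constant $C=C(\lambda,\mu)$ with the following property. Let $K$ satisfy*
$$K_{\ge\lceil\lambda j\rceil}\ge c\,G(j)\qquad(1\le j\le\widetilde m),\tag{1}$$
*as $K(\lambda,c)$ does.*

*(a) If $0<\eta\le1/2$ and $c\ge C\log_2(1/\eta)$, there is a randomized online policy on $K$ such that, for every sequence and benchmark,*
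$$\mathbb E[R_T]\le C R_T^*+C\,\frac{\Psi_\mu\log_2(1/\eta)}{c}\,P_T^*+\eta T.$$

*(b) Let $D=\lceil\log_2(2cM)\rceil$. If $c\ge CD$, there is such a policy with*
$$\mathbb E[R_T]\le C R_T^*+C\,\frac{H_\mu D}{c}\,P_T^*.$$

Both policies store only whole files and send only requested files. The next result applies to all online policies, including those that split or prefetch files.

**Theorem 2.** *Fix $1<\lambda<\nu$. There is a constant $C=C(\lambda,\nu)$ with the following property. If $k_m\ge\varphi(b)$, $n\ge CcM$ and $0\le\eta\le1/C$, then every $(\chi,\eta)$-competitive randomized policy on $K(\lambda,c)$ has*
$$\chi\ge\frac1C\Big(1+\frac{\Psi_\nu}{c}\Big).$$

**Remark 1.** The parameters $\mu$ and $\nu$ may be arbitrarily close to $\lambda$. The bounds match whenever $\Psi_\mu=O(1+\Psi_\nu)$. This can fail when cache sizes fall very steeply, and we do not close the gap there. For $b=1$, the assumption on $k_m$ is vacuous.

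**Corollary 1.** *Fix $\lambda>1$, $\rho\in(0,1]$ and a sufficiently small $\eta>0$. Let $\widetilde m=\lceil\rho m\rceil$ and $k_m\ge\varphi(b)$, and let $c$ and $n/(cM)$ exceed suitable constants. For the following profiles, the optimal ratio on $K(\lambda,c)$ is*
$$\Theta\Big(1+\frac{H\log(2b)}{c}\Big).$$

| Storage profile | $H$ |
|---|---|
| Equal caches | $1$ |
| $k_j=\lceil k_m(m/j)^\xi\rceil$, fixed $0<\xi<1$ | $1$ |
| The same with $\xi=1$ | $\log\log m$ |
| The same with fixed $\xi>1$ | $\log m$ |
| Worst profile with at most $h$ sizes | $\min\{h,\log m\}$ |

*The same holds for $\eta=0$ if $b\ge m^{\Omega(1)}$, $cM\le m^{O(1)}$, and $c/\log m$ exceeds a suitable constant.*

For example, take constant $c$ and unrestricted batches. Equal caches have ratio $\Theta(\log m)$. The clusters of rich and poor caches in [1] have ratio $O(\log m)$ as well, however unequal the two sizes are. The cost of heterogeneity appears only with many storage scales, and reaches $\Theta(\log^2m)$.

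In Theorem 1, the index multiplies only the benchmark's cache updates. It therefore disappears against static policies.

**Corollary 2.** *Let the batches be i.i.d. with any distribution, unknown to the online policy. Let $R^{\rm st}$ be the expected rate per time-slot of any static policy on $k$. Under the hypotheses of Theorem 1(a),*
$$\limsup_{T\to\infty}\mathbb E[R_T]/T\le CR^{\rm st}+\eta.$$
*If $\widetilde m\le\rho m$ for a fixed $\rho<1$, then one policy on $m$ equal caches with total storage $O(M\log(1/\eta))$ has this guarantee against all $m$-cache clusters with total storage $M$.*

The next result explains the form of (1). Part (a) shows that tail sums must be compared. Part (b) shows that extra storage cannot always replace extra caches.

**Proposition 1.** *Let $b=1$.*

*(a) Suppose $n\ge M$, $0\le v<j\le\widetilde m$ and $K_{>v}<(1-v/j)G(j)$. There are i.i.d. batches on which a static benchmark sends nothing after time-slot $0$, while every online policy has expected rate at least $j-v-jK_{>v}/G(j)>0$.*

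*(b) Let $\widetilde m=2^u$ and $n\ge5cm^2$. Suppose $k$ has $\widetilde m-1$ caches of size $n$, and its other caches have size $1$. Every $(\chi,1/8)$-competitive policy on $(ck_1,\dots,ck_m)$ has $\chi\ge(u+1)/8$, whatever $c$ is.*

### B. The Lease and Sample Policy

We now describe the policy of Theorem 1. Its expiry clock is that of GreedyDual-Size and Landlord [10], [11]. Its use of randomly placed copies follows multiple-choice hashing [12] and expander batch codes [13].

Put $\alpha=(\lambda/\mu)^{1/3}$, $\sigma=1-\alpha^{-1/2}$, $\delta=\sigma^2/8$ and $\Gamma=\Gamma_\mu$.

*1) Levels and leases.* Split $\{1,\dots,\widetilde m\}$ into consecutive intervals $[p_\ell,q_\ell]$, $1\le\ell\le L$. Here $p_1=1$, and $q_\ell$ is the largest $q\le\widetilde m$ with $\Gamma(q)\ge\Gamma(p_\ell)/2$. Writing $\Gamma_\ell=\Gamma(p_\ell)$, we have
$$\Gamma(q_\ell)\ge\Gamma_\ell/2,\qquad\Gamma_{\ell+1}<\Gamma_\ell/2,\qquad G(p_\ell)\le\Gamma_\ell.\tag{2}$$

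A *type* is a pair $(\ell,s)$ with $0\le s\le\lceil\log_2\min\{\alpha q_\ell,b\}\rceil$. Level $\ell$ has a clock $\theta_\ell$, initially $0$. A file may hold one *lease* of each type. A lease of type $(\ell,s)$ has *size* $2^s$. It is *live* until it is replaced or $\theta_\ell$ has advanced by $2^{-s}$ since its issue. The types are partitioned into $B$ *groups*, specified below.

*2) Delivery.* In time-slot $t$, let $s(i)=\lceil\log_2a_t(i)\rceil$ for each requested file $i$. The *level of $i$* is the largest $\ell$ for which it holds a live lease of type $(\ell,s(i))$, or $0$ if there is none. Let $U_\ell$ be the set of requested files of level less than $\ell$ that have not been fetched in this time-slot.

While some $\ell$ satisfies $a_t(U_\ell)>\alpha(p_\ell-1)$, do the following.

1. Take the largest such $\ell$, and choose $i\in U_\ell$ with probability $a_t(i)/a_t(U_\ell)$.
2. *Fetch* $i$ from the server. This serves all its requests.
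3. Give $i$ a new lease of every type in the group containing $(\ell,s(i))$.
4. Advance the clocks as specified below, and recompute the sets $U_1,\dots,U_L$.

The type in Step 3 exists, because $a_t(U_\ell)\le\alpha q_\ell$. For $\ell<L$ this follows from $U_\ell\subseteq U_{\ell+1}$ and the maximality of $\ell$. For $\ell=L$ it follows from $q_L=\widetilde m$.

When the loop ends, every remaining request has level at least $1$, and
$$\text{at most }\alpha q_\ell\text{ remaining requests have level at most }\ell.\tag{3}$$
These requests are assigned to caches by a maximum matching. The server serves any unmatched ones, without changing the leases. Finally, the new leases that are still live are written to the caches.

*3) Storage.* Let
$$N_\ell=\lceil\alpha^3q_\ell\rceil,\qquad w_\ell=\lfloor c\Gamma_\ell/(4N_\ell)\rfloor,\qquad W_\ell=N_\ell w_\ell.$$
Level $\ell$ owns a *pool* of $W_\ell$ cells, with at most $w_\ell$ in any cache (Lemma 1). At the start, cells are drawn uniformly without replacement from each pool and formed into *shelves*. A file placed on a shelf is written to all its cells. New leases take the lowest-numbered free shelves. There are two versions, each with an integer parameter $d$.

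*Version (a).* Level $\ell$ has $S_\ell=\lfloor(1-1/\alpha)W_\ell/d\rfloor$ shelves of $d$ cells each. A lease of size $2^s$ occupies $2^s$ shelves. In Step 4, each $\theta_\ell$ advances as long as the live leases of level $\ell$ have total size above $S_\ell$. Each type $(\ell,s)$ has weight $G(p_\ell)/S_\ell$, and each group has total weight at most $\delta$.

*Version (b).* Let $S_\ell=(1-1/\alpha)W_\ell/(3dD)$. Groups consist of whole levels. Level $\ell$ has weight $G(p_\ell)/S_\ell$, and each group has total weight at most $\delta$. Step 4 adds $1/S_\ell$ to $\theta_\ell$ for each level in the group used. Hence at most $\lfloor S_\ell/2^s\rfloor$ leases of type $(\ell,s)$ are live after any fetch. This type gets that many shelves, one per lease, each of $d(2^s+D)$ cells. A level has at most $D$ types, so it uses at most $3dDS_\ell$ cells.

Both versions draw at most $(1-1/\alpha)W_\ell$ cells from pool $\ell$. Therefore, conditionally on any other draws,
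$$\mathbb P(\text{a given draw at level }\ell\text{ lies in a given cache})\le\frac{\alpha w_\ell}{W_\ell}\le\frac1{\alpha^2q_\ell}.\tag{4}$$

## IV. Proofs

### A. Proof of Theorem 1

Implied constants in this subsection depend only on $\lambda$ and $\mu$. The first two lemmas concern the levels.

**Lemma 1.** *If $c$ is sufficiently large, then $W_\ell\ge c\Gamma_\ell/8$, and disjoint pools as described above exist.*

*Proof.* Every reference cache has size at least $1$, so $\Gamma_\ell\ge\Gamma(q_\ell)\ge(1-1/\mu)q_\ell$. For large $c$ this gives $w_\ell\ge1$, and hence $W_\ell\ge c\Gamma_\ell/8$.

Form a network with capacity $W_\ell$ from the source to level $\ell$, capacity $w_\ell$ from level $\ell$ to each cache, and capacity $K_j$ from cache $j$ to the sink. A cut with $v$ caches on the sink side has capacity at least
$$\sum_\ell\min\{W_\ell,vw_\ell\}+K_{>v}.$$
We claim this is at least $\sum_\ell W_\ell$. Only levels with $N_\ell>v$ have $vw_\ell<W_\ell$. If $\ell_0$ is the first such level, then (2) and (1) give
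$$\sum_{\ell\ge\ell_0}W_\ell\le c\Gamma_{\ell_0}/2\le c\,G(\lceil q_{\ell_0}/\mu\rceil)\le K_{\ge N_{\ell_0}}\le K_{>v}.$$
This proves the claim. An integral maximum flow gives the pools. ∎

**Lemma 2.** *For $f=\varphi$ and for $f\equiv1$,*
$$\sum_\ell f(q_\ell)\frac{G(p_\ell)}{\Gamma_\ell}=O\Big(\sum_j\frac{k_jf(j)}{\Gamma(j)}\Big).$$

*Proof.* Put $j_\ell=\max\{p_\ell,\lceil q_\ell/\mu\rceil\}$. By (2), $G(j_\ell)\ge G(p_\ell)/2$. Also $f(q_\ell)=O(f(j))$ for $j\ge j_\ell$. Thus
$$f(q_\ell)G(p_\ell)=O\Big(\sum_{j\ge p_\ell}k_jf(j)\Big).$$
Divide by $\Gamma_\ell$ and sum over $\ell$. By (2), $\sum_{\ell:p_\ell\le j}1/\Gamma_\ell\le2/\Gamma(j)$, which finishes the proof. ∎

The next lemma is the main step. It begins with the observation, also used in [1, Theorem 5], that the largest caches can serve only a few requests.

**Lemma 3.** *In either version, the number $F$ of fetches up to time-slot $T$ satisfies*
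$$\mathbb E[F]\le\frac2\sigma\big(R_T^*+BP_T^*\big).$$

*Proof.* We first show that the final clock values satisfy
$$\sum_\ell G(p_\ell)\theta_\ell\le\delta F.\tag{5}$$
In version (b), each fetch raises the left side by the weight of one group. In version (a), integrate the total live size at level $\ell$ against $\theta_\ell$. Each lease contributes at most $2^s2^{-s}=1$, and the integrand exceeds $S_\ell$ whenever the clock moves. So $S_\ell\theta_\ell$ is at most the number of leases issued at level $\ell$. Each fetch issues leases of total weight at most $\delta$, which gives (5).

Fix a bit position $\omega$, and consider only this bit of each file. Let $R^\omega$ count the benchmark's transmissions of these bits, and let $P^\omega$ count those that it writes to a cache. Let $y_i^\ell(t)$ be the number of reference caches $j\ge p_\ell$ that hold the bit of file $i$ at the start of time-slot $t$. The averages of $R^\omega$ and $P^\omega$ over $\omega$ are $R_T^*$ and $P_T^*$. The average of $\sum_iy_i^\ell(t)$ is at most $G(p_\ell)$.

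*Sampling.* Consider an iteration at level $\ell$ in time-slot $t$. Call $i\in U_\ell$ *bad* if the benchmark does not send its bit in this time-slot and $y_i^\ell(t)<\sigma a_t(i)$. The benchmark must match more than $(1-\sigma)a_t(i)$ requests for a bad file to its first $p_\ell-1$ caches. The bad files therefore have total demand at most
$$\frac{p_\ell-1}{1-\sigma}=\sqrt\alpha\,(p_\ell-1)\le(1-\sigma)\,a_t(U_\ell).$$
So, given the past, the fetched file is not bad with probability at least $\sigma$.

Call the fetch *useful* if $y_i^\ell(t)\ge\sigma a_t(i)$. A file is fetched at most once per time-slot, so
$$\sigma\,\mathbb E[F]\le R^\omega+\mathbb E[\text{number of useful fetches}].\tag{6}$$

*Charging.* Consider a useful fetch of $i$ in time-slot $t$, triggered by type $(\ell,s)$. Let $t'$ be the time-slot of the previous fetch of $i$ that used the same group, or $0$ if there is none.

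Suppose first that the benchmark writes the bit of $i$ during $[t',t-1]$. Charge the fetch to that write. For a given file and group these intervals are disjoint, so at most $BP^\omega$ fetches are charged in this way.

Suppose it does not. Since caches start empty and $y_i^\ell(t)>0$, a previous fetch exists. Moreover, $y_i^\ell$ is non-increasing on $[t',t]$, so
$$y_i^\ell(u)\ge\sigma a_t(i)\ge\sigma2^{s-1}\qquad(t'\le u\le t).\tag{7}$$
The previous fetch gave $i$ a lease of type $(\ell,s)$. This lease has not been replaced, and it is not live because $i\in U_\ell$. Hence it ran for its full duration $2^{-s}$. *Mark* it. Different fetches mark different leases.

At any moment of time-slot $u$, the live marked leases of file $i$ at level $\ell$ have sizes that are distinct powers of two. By (7), these sizes add up to at most $4y_i^\ell(u)/\sigma$. Each marked lease has size times duration equal to $1$. The number of marked leases is therefore at most
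$$\frac4\sigma\sum_\ell\sum_u\Delta\theta_\ell(u)\sum_iy_i^\ell(u),$$
where $\Delta\theta_\ell(u)$ is the advance of $\theta_\ell$ in time-slot $u$.

The clocks do not depend on $\omega$. By (5), the average of the last expression over $\omega$ is at most $4\delta F/\sigma=\sigma F/2$. Averaging (6) now gives
$$\sigma\,\mathbb E[F]\le R_T^*+BP_T^*+\sigma\,\mathbb E[F]/2.$$
Since $F\le\widetilde mT$ is finite, the lemma follows. ∎

It remains to bound the number of unmatched requests.

**Lemma 4.** *In version (a), some $d=O(\log(1/\eta))$ makes the expected number of unmatched requests at most $\eta$ in each time-slot.*

*Proof.* The leases and their shelf numbers do not depend on the cells drawn, so we condition on them. Give each remaining request its own shelf from the lease that defines its level. Number the requests $z=1,2,\dots$ in order of increasing level. By (3) and (4), each of the $d$ draws of request $z$ lies in a given cache with conditional probability at most $1/(\alpha z)$.

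A *violator* is an inclusion-minimal set $A$ of requests whose shelves meet fewer than $|A|$ caches. After removing one request from each violator, Hall's condition holds. It suffices to bound the expected number of violators.

Fix $A$ with $|A|=j$, and expose its $dj$ draws in increasing order of $z$. A draw is *new* if its cache has not yet been seen. Let $u_z$ be the number of new draws of request $z$. If $A$ is a violator, there are exactly $j-1$ new draws. For $1\le w\le j$, its first $j-w$ requests meet at least $j-w$ caches, so its last $w$ requests have fewer than $w$ new draws.

Put $\pi_z=\min\{1,j/(\alpha z)\}$. Any pattern of new draws with these properties has probability at most
$$\prod_{z\in A}\pi_z^{d-u_z}\le\prod_{z\in A}\pi_z^{d-1}.$$
The inequality follows by summation by parts: $-\ln\pi_z$ is nonnegative and non-decreasing, and all suffix sums of $1-u_z$ are nonnegative. There are at most $\binom{dj}{j-1}\le(ed)^j$ patterns.

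Let $\kappa=\int_{1/\alpha}^1\ln(\alpha x)\,dx>0$. Then
$$\prod_{z\in A}\pi_z\le\prod_{z=1}^j\pi_z\le e^{-\kappa j}.$$
Since $\sum_z\pi_z^2\le2j$, we also have
$$\sum_{|A|=j}\prod_{z\in A}\pi_z^2\le\frac{(2j)^j}{j!}\le(2e)^j.$$
For $d\ge3$, the expected number of violators is thus at most
$$\sum_{j\ge1}\big(2e^2d\,e^{-\kappa(d-3)}\big)^j.$$
This is at most $\eta$ for a suitable $d=O(\log(1/\eta))$. ∎

**Lemma 5.** *In version (b) with $d=\lceil6/\sigma^2\rceil$, the cells can be chosen so that no request is ever unmatched.*

*Proof.* Let $1\le j\le\widetilde m$. Call a set $A$ of shelves *$j$-admissible* if all its levels satisfy $\alpha^{3/2}q_\ell\ge j$ and the sizes $2^s$ of its types add up to at least $\sigma j$. Such a set has $Y\ge d\sigma j+dD|A|$ draws.

By (4), while fewer than $j$ caches have been seen, each draw is new with probability at least $\sigma$. The probability that $A$ meets fewer than $j$ caches is therefore at most
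$$\mathbb P(\mathrm{Bin}(Y,\sigma)<j)\le e^j(1-\sigma+\sigma/e)^Y\le e^{j-\sigma Y/2}\le e^{-3D|A|}.$$
Both $\widetilde m$ and the number of shelves are at most $cM\le e^D$. The union bound over $j$ and $A$ is at most $e^D\sum_{x\ge1}e^{-2Dx}<1$. Fix an outcome in which, for every $j$, each $j$-admissible set meets at least $j$ caches.

Now take any $j$ remaining requests. By (3), fewer than $j/\sqrt\alpha$ of them have levels with $\alpha^{3/2}q_\ell<j$. The shelves of the others form a $j$-admissible set. Hence Hall's condition holds. ∎

*Proof of Theorem 1.* By Lemma 1, the weight of a type in version (a) is $O(dG(p_\ell)/(c\Gamma_\ell))$. The weight of a level in version (b) is $O(DG(p_\ell)/(c\Gamma_\ell))$. By (2) and the assumptions on $c$, each weight is at most $\delta$.

Start with singleton groups, and merge two groups whenever their combined weight is at most $\delta$. At the end, at most one group has weight at most $\delta/2$. So $B\le1+2(\text{total weight})/\delta$. Level $\ell$ has $O(\varphi(q_\ell))$ types, and Lemma 2 gives
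$$B\le1+O(d\Psi_\mu/c)\ \text{ in (a)},\qquad B\le1+O(DH_\mu/c)\ \text{ in (b)}.$$
The policy sends at most $F$ files plus one for each unmatched request. Lemmas 3–5 and $P_T^*\le R_T^*$ complete the proof. ∎

### B. Proof of Theorem 2

We construct a random sequence in which the benchmark pays only to release files at a steady pace. Later batches ask for random released files of many different ages. An online policy cannot keep enough copies at all these ages at once.

Put $\gamma=(1-\lambda/\nu)/2$ and $V(r)=c\lceil\lambda\rceil\Gamma_\nu(r)$. For $1/\gamma\le r\le\widetilde m$, let $v(r)=\lceil\lambda(\lceil r/\nu\rceil-1)\rceil$. By the definition of $K(\lambda,c)$,
$$v(r)\le(1-\gamma)r,\qquad K_{>v(r)}\le V(r).\tag{8}$$

**Dividing the reference storage.** Let $\varphi_0=\varphi(b)$. For each integer $x\ge1$, form a *layer* by taking $\varphi_0$ unused cells from every cache with $k_j\ge x\varphi_0$. Suppose a layer occupies caches $1,\dots,u$, and put $r=\min\{u,\widetilde m\}$. Discard the layer if $r<1/\gamma$. Otherwise, cut from it
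$$\lfloor u/r\rfloor\,\lfloor\varphi_0/\varphi(r)\rfloor\ge\frac{u\varphi_0}{4r\varphi(r)}$$
disjoint *bundles*. A bundle has $\varphi(r)$ *rows*, and a row consists of $r$ cells in distinct caches.

For each bundle, set
$$\tau=\Big\lceil\frac{4V(r)}{\gamma r\varphi(r)}\Big\rceil\le\frac{8V(r)}{\gamma r\varphi(r)}.$$
The inequality holds because $V(r)\ge(1-1/\nu)r\varphi_0\ge2\gamma r\varphi(r)$.

Let $Q$ be the sum of $\varphi(r)/\tau$ over all bundles. The function $\varphi/V$ is non-decreasing and takes the same value at $r$ and $u$. A retained layer therefore contributes at least
$$\frac{\gamma u\varphi_0\varphi(r)}{32V(r)}\ge\frac{\gamma\varphi_0}{32}\sum_{j\le u}\frac{\varphi(j)}{V(j)}.$$
A cache with $\min\{j,\widetilde m\}\ge1/\gamma$ lies in $\lfloor k_j/\varphi_0\rfloor\ge k_j/(2\varphi_0)$ retained layers. The other caches contribute $O(1)$ to $\Psi_\nu$, because $k_j\le\Gamma_\nu(j)$ and $\sum_{j\ge\widetilde m}k_j\le\Gamma_\nu(\widetilde m)$. Hence
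$$Q\ge\frac{\gamma}{64c\lceil\lambda\rceil}\big(\Psi_\nu-O(1)\big).\tag{9}$$

**The request sequence.** Assume $Q>0$, and divide time into *rounds* of $Z=\lceil Q\rceil$ time-slots. One file is *released* at the start of each round, cycling through the catalog. The *age* of a file is the number of rounds since its last release.

Index the rows of a bundle by $s=0,\dots,\varphi(r)-1$, so that $2^s\le\min\{r,b\}$. Put $g_s=\lceil r/2^s\rceil\le2r/2^s$. Give row $s$ a *window* of $g_s\tau$ consecutive ages. The windows of a bundle are laid end to end from age $0$, in decreasing order of $s$. Every age in window $s$ is then at most $A_s-1$, where $A_s=4r\tau/2^s$. For large $C$, we have $A_s\le32c\lceil\lambda\rceil M/\gamma\le n$. So different ages correspond to different files.

Independently in each time-slot, at most one row *rings*. Row $s$ of a bundle rings with probability
$$\frac1{2ZA_s}=\frac{2^s}{8Zr\tau}.$$
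Over all bundles, these probabilities add up to at most $Q/(4Z)\le1$. A row is *ready* if $n$ rounds have passed and it has not rung in the preceding $\lfloor ZA_s\rfloor$ time-slots. After round $n$, each row is ready with probability at least $1/2$.

If a ready row rings, split its window into $g_s$ blocks of $\tau$ ages, and choose one file uniformly from each block. The batch has $r$ requests for these files, with at most $2^s$ for each. In all other cases the batch is empty.

**The benchmark.** It sends each file once per release. It writes the file to every row whose next batch will select it from this release, using one cell per request. The files of a batch are released fewer than $ZA_s$ time-slots before that batch, and hence after the row's previous batch. So a row never holds files for two batches at once, and it can serve each of its batches in full. The benchmark pays $1$ per round.

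**The online policy.** Fix a time-slot after round $n$ and a bundle, and condition on the past. Let $x_i$ be the total amount of file $i$ in the online caches beyond the first $v(r)$. Let $X_s$ be the sum of $x_i$ over window $s$. The windows are disjoint, so $\sum_sX_s\le V(r)$ by (8).

Suppose row $s$ is ready and rings, and the server sends a fraction $f_i$ of file $i$. Each user of file $i$ needs at least $1-f_i$ from its cache. Hence
$$\sum_ia_t(i)(1-f_i)\le v(r)+\sum_{i\text{ chosen}}x_i.$$
By (8) and $a_t(i)\le2^s$, the amount sent is at least $2^{-s}\big(\gamma r-\sum_{i\text{ chosen}}x_i\big)$. The conditional mean of this bound is $2^{-s}(\gamma r-X_s/\tau)$.

Multiply by the ringing probability, sum over the ready rows, and average over the past. The bundle contributes at least
$$\frac1{8Zr\tau}\Big(\frac{\gamma r\varphi(r)}2-\frac{V(r)}\tau\Big)\ge\frac{\gamma\varphi(r)}{32Z\tau}$$
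to the expected amount sent in this time-slot. Rings of different rows are disjoint events. The online policy therefore pays at least $\gamma Q/32$ per round in expectation.

Letting the number of rounds grow gives $\gamma Q/32\le\chi+\eta(Q+1)$. For $\eta\le\gamma/64$, we obtain
$$\chi\ge\gamma Q/64-1.\tag{10}$$

Finally, consider batches consisting of one uniformly random request. When $n\ge2c\lceil\lambda\rceil M$, the online policy pays at least $1/2$ per time-slot in expectation, while the benchmark pays at most $1$. Thus $\chi\ge1/4$, which also gives (10) when $Q=0$. Combining this with (9) and (10) proves the theorem. ∎

### C. Proofs of the Corollaries

*Proof of Corollary 1.* Fix any $\mu>1$. We always have $\varphi(j)\le\varphi(b)$, and $\varphi(j)\ge\varphi(b)/2$ for $j\ge\sqrt m$. We show that $H_\mu=\Theta(H)$, with a constant fraction coming from $j\ge\sqrt m$. Then $\Psi_\mu=\Theta(H\log(2b))$, and Theorems 1(a) and 2 apply. For $\eta=0$ we use Theorem 1(b), since then $D=\Theta(\log(2b))$.

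For equal caches and for $\xi<1$, $\Gamma_\mu(j)=\Theta(M)$. For $\xi=1$, $\Gamma_\mu(j)=\Theta(k_mm\log(2m/j))$. For $\xi>1$, $\Gamma_\mu(j)=\Theta(jk_j)$. The terms of $H_\mu$ therefore have orders
$$\frac{k_j}M,\qquad\frac1{j\log(2m/j)},\qquad\frac1j,$$
respectively. Summing gives the first four rows.

For any profile and $j\le v\le m$, we have $\Gamma_\mu(j)\ge(1-1/\mu)vk_v$. Taking $v=j$ gives $H_\mu=O(\log m)$. Taking $v$ to be the last cache of size $k_j$ shows that each size contributes $O(1)$, so $H_\mu=O(h)$.

For the reverse bound, take $k_j=\varphi(b)\,4^{\min\{h-1,\lfloor\log_2(m/j)\rfloor\}}$. Let $0\le x<\min\{h,\frac12\log_2m-1\}$ be an integer. The caches with $m/2^{x+1}<j\le m/2^x$ hold $\Theta(\varphi(b)m2^x)$ units, and they have $\Gamma_\mu(j)=O(\varphi(b)m2^x)$. Each such $x$ contributes $\Omega(1)$ to $H_\mu$. ∎

*Proof of Corollary 2.* A static benchmark needs to send at most $M$ in time-slot $0$, and has $P_T^*\le M$. Apply Theorem 1(a) to each realization and take expectations.

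For the second claim, take the equal reference cluster $k_j=\lceil M/m\rceil$. Its tail sums dominate those of every $m$-cache cluster with total storage $M$. Lemma 3 uses the benchmark's cache sizes only through upper bounds on their tail sums, so the same policy competes with all these clusters. Take $\lambda=(1+\rho)/(2\rho)$. For $j\le\widetilde m$, at least $(1-\rho)m/2$ of $m$ caches have index at least $\lceil\lambda j\rceil$. Hence $m$ equal caches of size $\lceil4cM/((1-\rho)m)\rceil$ satisfy (1). ∎

### D. Proof of Proposition 1

(a) The benchmark stores $M$ distinct files. Choose $x\le j/G(j)$ with $\sum_i\min\{1,xk_i\}=j$. Such an $x$ exists by continuity: at $x=j/G(j)$, either the first $j$ terms equal $1$, or the terms with $i\ge j$ add up to $j$.

In each time-slot, select exactly $j$ reference caches, with marginal probabilities $\min\{1,xk_i\}$. Request a uniformly random file from each. The benchmark serves the batch from its caches, and each file is requested with probability at most $x$. The first $v$ online caches supply at most $v$ units. The others supply at most $xK_{>v}$ in expectation. The server must send the rest.

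(b) Use independent phases of $u+1$ batches. Let $E_0$ be a uniformly random set of $\widetilde m$ files, and let $E_{s+1}$ be a uniformly random half of $E_s$. Batch $s$ consists of $E_s$, padded to size $\widetilde m$ with uniformly random other files. The benchmark keeps the catalog in its large caches. It pays $1$ per phase to put the single file of $E_u$ in a small cache.

In each batch, some user of the online policy is not matched to a large cache. Its whole file comes from the small caches and the current message. The small caches hold at most $cm$ units. A given file is drawn for $E_0$, or as padding for a given batch, with probability at most $1/(4cm)$. So stored padding supplies at most $1/4$ in expectation, and so do the parts of $E_0$ stored before the phase.

The remaining $1/2$ must come from the current message or from files of $E_s$ sent earlier in the phase. A file sent in batch $s'<s$ lies in $E_s$ with conditional probability at most $2^{s'-s}$. If $J_s$ is the expected amount sent in batch $s$, it follows that
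$$\sum_{s'\le s}2^{s'-s}J_{s'}\ge1/2.$$
Summing over $s$ gives $\sum_sJ_s\ge(u+1)/4$. The additive allowance is $(u+1)/8$ per phase, so $\chi\ge(u+1)/8$. ∎

## References

[1] K. S. Reddy, S. Moharir and N. Karamchandani, "Effects of storage heterogeneity in distributed cache systems," arXiv:1809.09877, 2018.

[2] S. Moharir and N. Karamchandani, "Content replication in large distributed caches," arXiv:1603.09153, 2016.

[3] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Communications of the ACM*, vol. 28, 1985.

[4] R. Vaze and S. Moharir, "Paging with multiple caches," arXiv:1602.07195, 2016.

[5] S. Moharir, J. Ghaderi, S. Sanghavi and S. Shakkottai, "Serving content with unknown demand: the high-dimensional regime," arXiv:1412.6463, 2014.

[6] M. Leconte, M. Lelarge and L. Massoulié, "Adaptive replication in distributed content delivery networks," arXiv:1401.1770, 2014.

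[7] M. Leconte, M. Lelarge and L. Massoulié, "Bipartite graph structures for efficient balancing of heterogeneous loads," in *Proc. ACM SIGMETRICS*, 2012.

[8] R. Pedarsani, M. A. Maddah-Ali and U. Niesen, "Online coded caching," arXiv:1311.3646, 2013.

[9] M. Chrobak, S. Haney, M. Liaee, D. Panigrahi, R. Rajaraman, R. Sundaram and N. E. Young, "Online paging with heterogeneous cache slots," in *Proc. STACS*, 2023.

[10] P. Cao and S. Irani, "Cost-aware WWW proxy caching algorithms," in *Proc. USENIX Symposium on Internet Technologies and Systems*, 1997.

[11] N. E. Young, "On-line file caching," *Algorithmica*, vol. 33, 2002.

[12] D. Fotakis, R. Pagh, P. Sanders and P. Spirakis, "Space efficient hash tables with worst case constant access time," *Theory of Computing Systems*, vol. 38, 2005.

[13] Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai, "Batch codes and their applications," in *Proc. ACM STOC*, 2004.
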